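# What Can a Listing Description Be Worth? Count-Free Ceilings on the Gain from Reserve Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** Foster and Ødegaard (2026) train a language model on losing bids so that it can set a reserve from a listing's text. This paper asks how much the seller would gain if such a model were perfect, and whether that gain can be bounded before any model is trained.

**Methodology/results.** The gap between the second- and third-highest valuations bounds the gain, under arbitrary unobserved heterogeneity in demand, bidder counts, and seller values. With at least $n\ge3$ bidders, no truthful mechanism beats a reserve at the seller's value by more than $\sqrt{2n/(n-1)}$ times the root-mean-square gap. This requires no regularity, and the constant is the exact worst-case value of a description. Under regularity the ceiling is twice the mean gap. The paper also derives the best constant for every bound on the tail shape, and the sharp ceiling given the mean gaps down to any rank.

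**Managerial implications.** A platform can cap the return to demand estimation using bid summaries alone. A rough calculation for Foster and Ødegaard's vehicle auctions gives a cap near 4% of the winning bid.

## 1 Introduction

A seller who values an object at $v_0$ can set the reserve at $v_0$ without knowing anything about demand. Doing better takes information. For a regular valuation distribution $F$, the optimal reserve solves

$$r^*=v_0+\frac{1-F(r^*)}{f(r^*)}$$

(Myerson 1981; Riley and Samuelson 1981). Foster and Ødegaard (2026) estimate the last term from the listing description. Their likelihood uses losing bids and does not involve the number of bidders.

This paper asks what the description can be worth. Any answer obtained from a fitted model depends on what that model failed to read in the text. The benchmark here is therefore a seller who knows each listing's valuation distribution and bidder count exactly. Her advantage turns out to be bounded by a statistic that needs no text, no count, and no seller value: the gap $\Delta=V_{(2)}-V_{(3)}$ between the two highest losing valuations.

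There are three contributions. First, for arbitrary distributions, her advantage is at most $\sqrt3$ times the root-mean-square gap, and the factor falls to $\sqrt2$ in large markets. Second, a bound on the tail shape gives a ceiling in terms of the mean gap. The best constant is finite exactly when the shape bound implies regularity, and it equals 2 at that boundary. Third, deeper bids can lower the ceiling without further assumptions on the tail, and the sharp value at each depth is a quadrature formula.

Section 2 reviews related work, Section 3 states the results, and Section 4 applies them to vehicle auctions. Section 5 concludes. Appendix A contains the proofs, and Appendix B treats asymmetric bidders and affiliated values.

## 2 Literature Review

Two lines of work bear on the question. The first bounds the return to auction design. Bulow and Klemperer (1996) show that an optimal mechanism is worth less than one more bidder. The closest predecessor of this paper is Coey, Larsen, and Sweeney (2019), who turn that theorem into the observable bound $(2/N)\,\mathbb E\Delta$ for $N$ conditionally independent bidders. The idea of bounding reserve gains by this gap is theirs.

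Their bound uses the count. It also inherits two hypotheses from Bulow and Klemperer: valuations are regular, and every bidder values the object at least as much as the seller does. The second hypothesis fails when hundreds of potential buyers face a seller whose value lies in the upper tail, and the formula can then be too small by a factor approaching $N$. The results below remove the count and both hypotheses, and they recover the earlier bound as a special case. Sivan and Syrgkanis (2013) and Feng and Jin (2024) extend the Bulow–Klemperer comparison to mixtures of regular laws and to quasi-regular laws. Their guarantees are multiplicative, and no such guarantee holds for arbitrary distributions.

The second line recovers demand from order statistics. Song (2004) removes the bidder count by conditioning. Luo and Xiao (2023) and Luo, Sang, and Xiao (2022) allow finite or scalar unobserved heterogeneity under rank or completeness conditions. Haile and Tamer (2003) and Aradillas-López, Gandhi, and Quint (2013) bound seller payoffs using observed counts. Tang and Wang (2026) design robust mechanisms from the law of one order statistic. The ceilings here do not require recovering any distribution.

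Several tools are borrowed. Pricing the top bidder against the others is Ronen's (2001) lookahead idea. The tail classes are those of Cole and Roughgarden (2014) and Schweizer and Szech (2019). Truncated Pareto laws are familiar worst cases (Alaei et al. 2019; Allouah and Besbes 2020). The quadrature argument is the classical Chebyshev–Markov method (Karlin and Studden 1966).

## 3 Model and Count-Free Ceilings

### 3.1 Valuations and the Value of a Description

A listing has a state $\omega=(F,N,v_0)$, where $F$ is a law on $[0,\infty)$, $N\ge3$ is the bidder count, and $v_0\ge0$ is the seller's value. A *population* is any joint law of these three objects. Given $\omega$, the valuations are $N$ independent draws from $F$, ordered $V_{(1)}\ge V_{(2)}\ge\cdots$, with $\mathbb E[V_{(2)}\mid\omega]<\infty$. A *description* $d$ is any signal that is independent of the valuations given $\omega$. Neither $d$ nor its embedding need be sufficient for $F$.

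An English auction with reserve $r$ gives the seller

$$\Pi(r\mid\omega)=v_0+\mathbb E\big[(\max\{r,V_{(2)}\}-v_0)\mathbf 1\{V_{(1)}\ge r\}\mid\omega\big].$$

The *baseline* reserve $r=v_0$ gives $\mathbb E[\max\{V_{(2)},v_0\}\mid\omega]$, and lower reserves give no more. The informed seller's gain is

$$\Gamma(\omega)=\sup_r\Pi(r\mid\omega)-\Pi(v_0\mid\omega).$$

Let $\Gamma^+(\omega)\ge\Gamma(\omega)$ be her gain when she may use any *truthful* mechanism, meaning one that is dominant-strategy incentive compatible and ex post individually rational. This class contains Myerson's optimal auction.

A seller without the description can always use the baseline. The description is therefore worth at most $\mathbb E\Gamma$ for setting reserves, and at most $\mathbb E\Gamma^+$ for choosing mechanisms.

### 3.2 Unrestricted Valuation Distributions

Write $K_n=\sqrt{2n/(n-1)}$.

**Proposition 1 (Ceiling without regularity).** *Suppose $N\ge n\ge3$ almost surely.*

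*(i) $\mathbb E\Gamma^+\le K_n(\mathbb E\Delta^2)^{1/2}$.*

*(ii) For every price forecast $\hat p(d)$, $\ \mathbb E\Gamma\le K_n\big(\mathbb E[(V_{(2)}-\hat p(d))^2]\big)^{1/2}$.*

*(iii) Both constants are sharp. For every $K<K_n$ there are a population with $N=n$ and a description such that a reserve based on $d$ beats every truthful mechanism that ignores $d$ by more than $K(\mathbb E\Delta^2)^{1/2}$. No constant works in (i) with $(\mathbb E\Delta^p)^{1/p}$ for $0<p<2$.*

*Proof.* See Appendix A.

A reserve pays off when one bidder stands far above the rest, and the losing bids do not reveal that event. Under conditional independence, however, two bidders stand far above the rest with roughly the square of that probability. The gap records this second event, which explains the square root. Part (ii) adds that an accurate text-based price forecast is itself evidence that reserves have little to gain.

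Conditioning on any function of $d$ produces another population, so all the ceilings also hold segment by segment. Bids need not reveal valuations exactly. Under the assumptions of Haile and Tamer (2003), $\Delta$ is at most the winning bid plus one increment minus the third-highest bidder's bid.

### 3.3 Tail Shape and the Mean Gap

Let $v(q)=F^{-1}(1-q)$, with $v(1)$ the lower endpoint of the support. Say that $F\in\mathcal R_\xi$ if

$$v(q)=v(1)+\int_q^1a(u)\,u^{-1-\xi}\,du\qquad\text{for some nondecreasing }a\ge0. \tag{1}$$

For smooth $F$, this says that the inverse hazard $(1-F)/f$ has slope at most $\xi$. Constant $a$ gives the generalized Pareto law with shape $\xi$ used by Foster and Ødegaard. The classes grow with $\xi$. The class $\mathcal R_0$ consists of the laws with monotone hazard rate, and $\mathcal R_1$ of the *regular* laws. An atom at the top of the support is allowed.

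For $n$ bidders put $p_j(q)=\binom nj q^j(1-q)^{n-j}$ and $b=p_0+p_1$. Define

$$C_n(\xi)=\sup_{0<s<1}\frac{\int_s^1[b(q)-(1-s)^n]_+\,q^{-1-\xi}\,dq}{\int_s^1p_2(q)\,q^{-1-\xi}\,dq}. \tag{2}$$

For $\xi\le1$ let $\kappa(\xi)=(1-\xi)^{(1-\xi)/\xi}$, with $\kappa(0)=1/e$ and $\kappa(1)=1$.

**Proposition 2 (Ceiling under a tail restriction).** *Suppose $N\ge n\ge3$ and $F\in\mathcal R_\xi$ almost surely.*

*(i) $\mathbb E\Gamma\le C_n(\xi)\,\mathbb E\Delta$.*

*(ii) No smaller constant bounds even the advantage of the best reserve that uses $d$ over the best reserve that ignores it.*

*(iii) $C_n(\xi)\le2\kappa(\xi)$ for $\xi<1$, $\ C_n(1)=2$, and $C_n(\xi)=\infty$ for $\xi>1$.*

*Proof.* See Appendix A.

Under regularity, then, perfect knowledge of demand is worth at most twice the mean gap, whatever the size of the market. The winner's expected rent admits no such bound and can be infinite.

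When the seller's value is recorded, the part of the gap that lies above it can be discounted. Let $J$ be one plus the number of losing valuations above $v_0$.

**Corollary 1 (Recorded seller value).** *If $F$ is regular almost surely, then*

$$\mathbb E\Gamma\le\mathbb E\Big[2\big(\min\{V_{(2)},v_0\}-V_{(3)}\big)_++\frac2J\big(V_{(2)}-\max\{V_{(3)},v_0\}\big)_+\Big].$$

*Proof.* See Appendix A.

If all valuations exceed $v_0$, then $J=N$ and this is the bound of Coey, Larsen, and Sweeney (2019).

### 3.4 Deeper Bids

Foster and Ødegaard retain bids down to a depth $k$ that often exceeds three. The additional bids can partly replace an assumption on the tail. Let $\bar\Delta_j=\mathbb E[V_{(j)}-V_{(j+1)}]$ and define

$$m_i=\frac{(i+2)(i+1)\bar\Delta_{i+2}-(i+1)i\,\bar\Delta_{i+1}}{\binom{k-1}{i}},\qquad i=0,\dots,k-3. \tag{3}$$

The second term is absent at $i=0$, so only losing valuations enter. For $x\ge0$ let

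$$w_k(x)=\sup_{0\le z<1}\frac{1-z^k}{k(1+x-z)}.$$

**Proposition 3 (Sharp ceiling at depth $k$).** *Suppose $N\ge k\ge3$ and $F$ is regular almost surely, and $\bar\Delta_2,\dots,\bar\Delta_{k-1}$ are finite. Let $h=\lfloor(k-3)/2\rfloor$.*

*(i) There is a unique nonnegative measure $\nu^*$, supported on zero and at most $h$ positive points, with moments $m_0,\dots,m_{2h}$.*

*(ii) The supremum of $\mathbb E\Gamma$ over all such populations with these mean gaps is exactly $\int w_k\,d\nu^*$.*

*Proof.* See Appendix A.

At depths three and four the ceiling is $2\bar\Delta_2$, so the mean of the fourth bid adds nothing. At depths five and six, when $m_1>0$, it is

$$2\bar\Delta_2-\frac{m_1^2}{m_2}\big[1-w_k(m_2/m_1)\big].$$

For example, suppose the mean gaps follow the exponential pattern $\bar\Delta_j\propto1/j$. Depth five then lowers the ceiling from $2\bar\Delta_2$ to about $1.38\,\bar\Delta_2$.

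## 4 Illustration: Online Vehicle Auctions

In Table 1 of Foster and Ødegaard (2026), the second and third bids average 97.5% and 89.6% of the winning bid. The table below applies Proposition 2 to this gap of 7.9%, assuming only that there are at least three bidders. The values of $C_3(\xi)$ for $\xi<1$ are numerical evaluations of (2), and no proof relies on them.

| Shape bound $\xi$ | Closed-form bound $2\kappa(\xi)$ | Sharp constant $C_3(\xi)$ | Ceiling (% of winning bid) |
|---|---|---|---|
| 0 | 0.74 | 0.47 | 3.7 |
| 1/4 | 0.84 | 0.55 | 4.3 |
| 1/2 | 1 | 0.68 | 5.4 |
| 1 | 2 | 2 | 15.8 |

The 95th percentile of their fitted shapes is about 0.22, so the second row is the relevant one if their tail estimates are accepted. The calculation is only indicative. The published figures are means of ratios in a sample selected on bids, whereas the proposition calls for the mean dollar gap over all listings.

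The ceiling does not contradict their reported increase of 14.6%. That figure compares gross revenue from automatic sales with revenue under the incumbent reserves, and they note that it does not identify seller payoff. The table suggests that the payoff attributable to learning demand is considerably smaller.

## 5 Conclusion

The bids that train a reserve-price model also limit what it can earn. The limit holds for every architecture and every amount of training data, because it already applies to a fully informed seller.

The results assume that participation does not respond to the reserve and that the seller knows her own value. Text that attracts bidders, or that helps the seller appraise the object, has value outside these ceilings. Sharpness is also relative to the stated summaries, and the full joint law of the bids may give a lower ceiling in a particular market.

## Appendix A. Proofs

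Write $V_1,\dots,V_N$ for the unordered valuations. Let $Y_i$ be the largest valuation other than $V_i$, and $Y_{ij}$ the largest other than $V_i$ and $V_j$. At most one pair lies strictly above all other bidders, so

$$\Delta^2=\sum_{i<j}\big(\min\{V_i,V_j\}-Y_{ij}\big)_+^2. \tag{A.1}$$

A reserve $r\ge v_0$ beats the baseline only when $V_{(1)}\ge r>V_{(2)}$, and then by at most $r-V_{(2)}$. Conditional on $\omega$, therefore,

$$\Pi(r)-\Pi(v_0)\le\sum_i\Pr(V_i\ge r)\,\mathbb E(r-Y_i)_+. \tag{A.2}$$

**Proof of Proposition 1.** *Part (i).* Fix $\omega$ and a truthful mechanism with allocation probabilities $x_i$ and payments $T_i$. The seller's payoff is

$$\sum_i\big(T_i-x_i\min\{V_i,Y_i\}\big)+\Big[\sum_ix_i\min\{V_i,Y_i\}+\Big(1-\sum_ix_i\Big)v_0\Big].$$

Since $\min\{V_i,Y_i\}\le V_{(2)}$, the bracket is at most the baseline payoff $\max\{V_{(2)},v_0\}$.

Fix the other bidders' values, with $Y_i=y$. Truthfulness makes $x_i$ nondecreasing in bidder $i$'s value and gives $T_i(v)\le vx_i(v)-\int_0^vx_i$. Bidder $i$ thus faces a random posted price, possibly with a subsidy. At price $r$, the $i$th term of the first sum is nonpositive if $r\le y$, and it has mean at most $(r-y)\Pr(V_i\ge r)$ otherwise. Hence

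$$\Gamma^+\le N\,\mathbb ER(Y_1),\qquad R(y)=\sup_{r\ge y}(r-y)\Pr(V_1\ge r).$$

Markov's inequality gives $R(y)^2\le\mathbb E(\min\{V_1,V_2\}-y)_+^2$. The function $R$ is nonincreasing, $Y_1\ge Y_{12}$, and $Y_{12}$ is independent of $(V_1,V_2)$. By (A.1),

$$\big(\mathbb ER(Y_1)\big)^2\le\mathbb E\big[R(Y_{12})^2\big]\le\mathbb E\Delta^2\Big/\binom N2.$$

Thus $\Gamma^+(\omega)^2\le K_N^2\,\mathbb E[\Delta^2\mid\omega]$. Use $K_N\le K_n$, average over $\omega$, and apply Jensen's inequality.

*Part (ii).* Fix $\omega$ and $r\ge v_0$, and let $s=\Pr(V_1\ge r)$. By (A.2), the Cauchy–Schwarz inequality, and $Y_1\ge V_{(2)}$,

$$[\Pi(r)-\Pi(v_0)]_+^2\le N^2s^2(1-s)^{N-1}\,\mathbb E(r-V_{(2)})_+^2.$$

If $V'_{(2)}$ is an independent copy of $V_{(2)}$, then

$$\operatorname{Var}V_{(2)}=\mathbb E(V'_{(2)}-V_{(2)})_+^2\ge\binom N2s^2(1-s)^{N-2}\,\mathbb E(r-V_{(2)})_+^2.$$

So $\Gamma(\omega)^2\le K_N^2\operatorname{Var}(V_{(2)}\mid\omega)$. This variance is at most $\mathbb E[(V_{(2)}-\hat p(d))^2\mid\omega]$, because $d$ and $V_{(2)}$ are independent given $\omega$. Average as before.

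*Part (iii).* Let $N=n$ and $v_0=0$, and let $d=\ell$ be uniform on $\{1,\dots,L\}$. Given $\ell$, each valuation is $2^\ell$ with probability $\varepsilon2^{-\ell}$ and zero otherwise. Fix $L$ and let $\varepsilon\to0$. The reserve $2^\ell$ earns $n\varepsilon+O(\varepsilon^2)$. Both $\mathbb E\Delta^2$ and $\mathbb EV_{(2)}^2$ equal $\binom n2\varepsilon^2+O(\varepsilon^3)$.

Consider a truthful mechanism that ignores $d$. Profiles with two or more positive valuations contribute $O(\varepsilon^2)$, uniformly over mechanisms, and bidders with value zero pay at most zero. When all other values are zero, bidder $i$ faces a random posted price that does not depend on $\ell$. That price earns at most

$$\max_\ell\ 2^\ell\cdot\frac1L\sum_{j\ge\ell}\varepsilon2^{-j}\le\frac{2\varepsilon}L.$$

The informed reserve's advantage, divided by $(\mathbb E\Delta^2)^{1/2}$, therefore has lower limit at least $K_n(1-2/L)$. Now take $L$ large. The same example with $\hat p=0$ shows that (ii) is sharp. Finally, $(\mathbb E\Delta^p)^{1/p}=O(\varepsilon^{2/p})=o(\varepsilon)$ for $p<2$. ∎

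The remaining proofs use two lemmas.

**Lemma A.1 (Removing the count).** *For any population with $N\ge n$ and $F\in\mathcal R_\xi$, there is one with $N=n$ and $F\in\mathcal R_\xi$ that has the same law of $(V_{(1)},\dots,V_{(n)})$ and a weakly larger $\mathbb E\Gamma$.*

*Proof.* Write $V_i=v(Q_i)$ with independent uniform $Q_i$. When $N>n$, add to the state the $(n+1)$th smallest of the $Q_i$, denoted $u$. Given $u$, the $n$ smaller ones are an ordered uniform sample on $(0,u)$. The top $n$ valuations are thus an ordered sample from the quantile function $q\mapsto v(uq)$. This function satisfies (1) with the nondecreasing function $u^{-\xi}a(uq)$. The baseline payoff is unchanged on average, and letting the reserve depend on $u$ can only help. ∎

**Lemma A.2 (Gain and gaps in quantiles).** *Fix a state with $N=n$ that satisfies (1). Then*

$$\mathbb E[V_{(j)}-V_{(j+1)}]=\int_0^1p_j(q)\,a(q)\,q^{-1-\xi}\,dq. \tag{A.3}$$

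*Let $r>v_0$, $s=\Pr(V_1\ge r)$, and $q_0=\Pr(V_1>v_0)$. If $s\in\{0,1\}$, the reserve $r$ does not beat the baseline. Otherwise*

$$\Pi(r)-\Pi(v_0)\le\int_s^{q_0}\big[b(q)-(1-s)^n\big]a(q)\,q^{-1-\xi}\,dq, \tag{A.4}$$

*with equality when $v_0\ge v(1)$.*

*Proof.* The gap $V_{(j)}-V_{(j+1)}$ is the integral of $-v'(q)$ over those $q$ that exceed exactly $j$ of the $Q_i$. This gives (A.3).

Next, $\Pi(r)=v_0+(r-v_0)\Pr(V_{(1)}\ge r)+\mathbb E(V_{(2)}-r)_+$, so

$$\Pi(r)-\Pi(v_0)=\int_{v_0}^r\big[\Pr(V_{(2)}\le y)-(1-s)^n\big]\,dy.$$

The integrand is nonpositive if $s\in\{0,1\}$, and also wherever $y<v(1)$. If $0<s<1$, then $v(s)=r$ and $v$ is strictly decreasing on $(s,1)$, where $\Pr(V_{(2)}\le v(q))=b(q)$. Substitute $y=v(q)$. ∎

Two elementary identities are also needed. The derivative of $-(1-q)^n/q$ is $b(q)/q^2$, so for $0<s\le u\le1$,

$$\int_s^u\big[b(q)-(1-s)^n\big]q^{-2}\,dq=\frac{(1-s)^n-(1-u)^n}{u}. \tag{A.5}$$

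For $\xi\le1$, maximizing $y(y^{-\xi}-1)/\xi$ over $y=s/u\in(0,1)$ gives

$$\sup_{0<s<u}\ s\int_s^uq^{-1-\xi}\,dq=\kappa(\xi)\,u^{1-\xi}, \tag{A.6}$$

where the maximand is read as $-y\log y$ at $\xi=0$.

**Proof of Proposition 2.** *Part (i).* By Lemma A.1, take $N=n$. Fix a state and a reserve $r>v_0$ with $0<s<1$, and put

$$\rho(q)=\frac{[b(q)-(1-s)^n]_+}{p_2(q)}=\frac{b(q)}{p_2(q)}\Big[1-\frac{(1-s)^n}{b(q)}\Big]_+.$$

The function $b$ is decreasing. So is $b/p_2=(y^2+ny)/\binom n2$, where $y=(1-q)/q$. Hence $\rho$ is nonincreasing.

Let $\pi(dq)=p_2(q)q^{-1-\xi}dq$ on $(s,1)$. Since $a$ is nondecreasing, (A.4), Chebyshev's integral inequality, and (A.3) give

$$\Pi(r)-\Pi(v_0)\le\int\rho\,a\,d\pi\le\frac{\int\rho\,d\pi}{\int d\pi}\int a\,d\pi\le C_n(\xi)\,\mathbb E[\Delta\mid\omega].$$

Maximize over $r$ and average over $\omega$.

*Part (ii).* Fix $s$ and take $a=\mathbf 1\{q>s\}$, which gives a generalized Pareto law capped at $v(s)$. Choose $q_0\in(s,1)$ with $b(q_0)=(1-s)^n$, and set $v_0=v(q_0)$. Let $g(y)=\Pi(v_0+y)-\Pi(v_0)$ and $\bar y=v(s)-v_0$. By Lemma A.2, $g(\bar y)$ is the numerator in (2), and the mean gap $D$ is the denominator. Also $g(y)\le y$ for $y\ge0$, and $g(y)\le0$ for $y>\bar y$.

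Now form a population of $L$ types, with the type revealed by $d$. Type $\ell$ has probability $c2^{-\ell}$, where $c$ is a normalizing constant, and valuations $v_0'+2^\ell(V_i-v_0)$. The common seller value $v_0'$ is large enough to make all valuations nonnegative. The mean gap is $cLD$, and the informed seller gains at least $cLg(\bar y)$. A common reserve $v_0'+y$ with $y\ge0$ gains

$$c\sum_\ell g(2^{-\ell}y)\le c\sum_{\ell:\,2^{-\ell}y\le\bar y}2^{-\ell}y\le2c\bar y.$$

Let $L\to\infty$ and take the supremum over $s$.

*Part (iii).* Convexity of $x^n$ gives

$$b(q)-(1-s)^n\le ns(1-q)^{n-1}=s\int_q^1n(n-1)(1-u)^{n-2}\,du.$$

Insert this in (2), exchange the integrals, and apply (A.6). The result is $C_n(\xi)\le2\kappa(\xi)$ for $\xi\le1$.

At $\xi=1$ the denominator in (2) is $n(1-s)^{n-1}/2$, and the numerator is at least (A.5). Letting $s\to0$ and then $u\to0$ gives $C_n(1)\ge2$.

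For $\xi>1$, note that $b(q)-(1-s)^n=ns+O(s^2)$ on $[s,2s]$. As $s\to0$, the numerator is therefore at least a positive multiple of $s^{1-\xi}$. The denominator is at most $\binom n2\int_s^1q^{1-\xi}dq=o(s^{1-\xi})$. ∎

For a regular law, write $a(q)=\mu_\omega([0,q))$ almost everywhere, where $\mu_\omega$ is a nonnegative measure on $[0,1)$. The integrals in (A.3) and (A.4) are linear in $\mu_\omega$. A unit mass at $t$ corresponds, up to a shift, to $v(q)=1/\max\{q,t\}$.

**Proof of Corollary 1.** Fix a state, put $n=N$, and take $r>v_0$ with $0<s<1$. Given the state, the expectation of the stated statistic is also linear in $\mu_\omega$, so it suffices to compare the contributions of a unit mass at $t$.

If $t\ge q_0$, the contribution to (A.4) is zero. If $t<q_0$, put $\tau=\max\{s,t\}$. Since $(1-s)^n\ge(1-\tau)^n$ and $\tau\ge t$, identity (A.5) bounds the contribution by $[(1-t)^n-(1-q_0)^n]/q_0$.

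For $t<q_0$, the first term of the statistic contributes $2\int_{q_0}^1p_2(q)q^{-2}dq=p_1(q_0)/q_0$. To evaluate the second, condition on the number $j$ of valuations above $v_0$. It contributes

$$\sum_{j\ge2}p_j(q_0)\,\frac2j\int_t^{q_0}\binom j2\Big(\frac q{q_0}\Big)^2\Big(1-\frac q{q_0}\Big)^{j-2}\frac{dq}{q^2}=\frac1{q_0}\sum_{j\ge2}p_j(q_0)\Big(1-\frac t{q_0}\Big)^{j-1}.$$

The total is at least $q_0^{-1}\sum_{j\ge1}p_j(q_0)(1-t/q_0)^j=[(1-t)^n-(1-q_0)^n]/q_0$. ∎

**Proof of Proposition 3.** By Lemma A.1, take $N=n=k$.

*Step 1: reduction to a moment problem.* Let $\mu=\mathbb E\mu_\omega$, and let $\nu$ be the image of $k(1-t)^{k-1}\mu(dt)$ under $x=t/(1-t)$. By (A.3) and the identity between beta and binomial tails,

$$j(j-1)\bar\Delta_j=k\int\Pr\big(\mathrm{Bin}(k-1,t)\le j-2\big)\,\mu(dt).$$

Taking differences in $j$ and comparing with (3) gives $m_i=\int x^i\,d\nu$ for $0\le i\le k-3$.

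Define the nonincreasing function

$$\gamma(t)=\sup_{0<u\le1}\frac{(1-t)^k-(1-u)^k}{u}=k(1-t)^{k-1}\,w_k\Big(\frac t{1-t}\Big).$$

The equality uses $z=(1-u)/(1-t)$. As in the preceding proof, a unit mass at $t$ contributes at most $\gamma(t)$ to (A.4). Hence

$$\mathbb E\Gamma\le\int\gamma\,d\mu=\int w_k\,d\nu. \tag{A.7}$$

Conversely, every finitely supported $\nu$ arises from a population with one type $v(q)=c_t/\max\{q,t\}$ for each support point, with suitable scales $c_t$. Give that type the seller value $c_t/u$, where $u\in(t,1]$. By (A.4) and (A.5), its gain is at least $c_t[(1-t)^k-(1-u)^k]/u$. The reserve that achieves this is $c_t/t$, or a sequence tending to infinity if $t=0$. Since $u$ can be chosen separately for each type, $\mathbb E\Gamma$ can be brought arbitrarily close to $\int w_k\,d\nu$.

*Step 2: $w_k$ is completely monotone.* For $x>0$, the first-order condition shows that $w_k(x)=z^{k-1}$, where $z\in(0,1)$ is the unique solution of

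$$k(1+x)=z^{1-k}+(k-1)z.$$

In particular, $w_k$ is continuous at zero, with $w_k(0)=1$. Differentiating this equation gives

$$-\frac{d}{dx}=\frac k{k-1}\cdot\frac{z^k}{1-z^k}\cdot\frac d{dz}.$$

This operator preserves the class of power series in $z$ that have nonnegative coefficients and converge on $(0,1)$. Therefore $(-1)^jw_k^{(j)}\ge0$ on $(0,\infty)$ for every $j$.

*Step 3: the quadrature.* If $\nu$ has at most $h$ positive support points, take $\nu^*=\nu$. Otherwise apply $h$-point Gauss quadrature to the measure $x\,\nu(dx)$. It has distinct nodes $x_i>0$ and positive weights, written $\lambda_ix_i$, and it is exact through degree $2h-1$. Put $\lambda_0=m_0-\sum_i\lambda_i$. Then

$$\nu^*=\lambda_0\delta_0+\sum_{i=1}^h\lambda_i\delta_{x_i}$$

matches the moments of $\nu$ through order $2h$. Integrating $\prod_i(x-x_i)^2$ against both measures shows that $\lambda_0>0$.

The difference of two measures as in (i) has at most $2h+1$ support points and $2h+1$ vanishing moments, so it is zero. This proves (i).

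When $\nu\ne\nu^*$, let $H$ be the polynomial of degree at most $2h$ that matches $w_k$ at zero and matches $w_k$ and $w_k'$ at each $x_i$. The Hermite remainder formula, which needs only continuity at the endpoint zero, gives

$$w_k(x)-H(x)=\frac{w_k^{(2h+1)}(\eta)}{(2h+1)!}\,x\prod_i(x-x_i)^2\le0$$

for some $\eta>0$. Thus $\int w_k\,d\nu\le\int H\,d\nu=\int H\,d\nu^*=\int w_k\,d\nu^*$. With (A.7), this is the upper bound in (ii).

*Step 4: sharpness.* If $k$ is odd or $\nu=\nu^*$, then $\nu^*$ matches every moment in (3), and Step 1 finishes the proof.

Otherwise one moment remains. The moment of $\nu^*$ of order $2h+1$ falls short of $m_{2h+1}$ by

$$\beta=\int x\prod_i(x-x_i)^2\,d\nu>0.$$

The map from $(\lambda_0,\dots,\lambda_h,x_1,\dots,x_h)$ to the moments of orders $0,\dots,2h$ has a nonsingular Jacobian. Indeed, the weights are positive, and a polynomial of degree at most $2h$ that vanishes at zero and doubly at each $x_i$ is zero.

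For large $M$ and $\theta\in[0,2\beta]$, add mass $\theta M^{-2h-1}$ at $M$. This changes the moments through order $2h$ by $O(1/M)$. By the inverse function theorem, an $O(1/M)$ adjustment of the weights and nodes, continuous in $\theta$, restores them. The last moment becomes $m_{2h+1}-\beta+\theta+O(1/M)$, so some $\theta$ matches it exactly. The integral of $w_k$ against the resulting measure tends to $\int w_k\,d\nu^*$ as $M\to\infty$. Apply Step 1. ∎

## Appendix B. Asymmetric Bidders and Affiliated Values

### B.1 Asymmetric Bidders

**Proposition 4 (Asymmetry).** *Suppose that, given the state, the $N\ge3$ valuations are independent, and each bidder shares her distribution with at least $n-1\ge1$ others. Then the gain from a common reserve satisfies $\mathbb E\Gamma\le K_n(\mathbb E\Delta^2)^{1/2}$.*

*Proof.* Fix the state and $r\ge v_0$. Let $c_i$ be the $i$th term of (A.2), and let $c=\sum_ic_i$. Since $Y_i,Y_j\ge Y_{ij}$,

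$$c_ic_j\le\Pr(V_i\ge r)\Pr(V_j\ge r)\,\mathbb E(r-Y_{ij})_+^2\le\mathbb E\big(\min\{V_i,V_j\}-Y_{ij}\big)_+^2.$$

Bidders with the same distribution have the same $c_i$, so $c_i\le c/n$. By (A.1),

$$(1-1/n)\,c^2\le c^2-\sum_ic_i^2\le2\,\mathbb E[\Delta^2\mid\omega].$$

Maximize over $r$ and average. ∎

### B.2 Affiliated Values

Given the state, consider the symmetric model of Milgrom and Weber (1982) with $N\ge3$. Signals $X_i\in(0,1)$ have a symmetric, positive, continuous, affiliated density. Bidder $i$'s value is $U(X_i,X_{-i})$, where $U$ is continuously differentiable, nondecreasing, and symmetric in $X_{-i}$, with $\partial_1U>0$. In their equilibrium of the English auction, the last two dropout prices are

$$B_{(2)}=U(X_{(2)},X_{(2)},Z),\qquad B_{(3)}=U(X_{(3)},X_{(3)},Z),\qquad Z=(X_{(3)},\dots,X_{(N)}).$$

As in Bulow and Klemperer (1996), the seller then makes the survivor a final offer of at least $B_{(2)}$. The offer may depend on the state and on all losing signals.

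**Proposition 5 (Affiliation).** *Let $\xi\le1$. Suppose that for every $x$ the law of $U(X_1,x)$ given $X_{-1}=x$ lies in $\mathcal R_\xi$. Then no offer rule earns more than*

$$\mathbb E\max\{B_{(2)},v_0\}+2\kappa(\xi)\,\mathbb E[B_{(2)}-B_{(3)}].$$

*Proof.* Condition on the state and on $Z$. The top two signals, in random order, have a symmetric affiliated density $g$ on $(X_{(3)},1)^2$. Put $A(t)=\int_t^1g(s,t)\,ds$, so that $X_{(2)}$ has density $2A(t)$. Given $X_{(2)}=t$, the inverse hazard of the survivor's value at $B_{(2)}$ is

$$I(t)=\partial_1U(t,t,Z)\,A(t)/g(t,t).$$

An offer $r$ accepted with probability $\pi$ gains $(r-v_0)\pi-(B_{(2)}-v_0)_+\le(r-B_{(2)})\pi$ over the baseline. In the representation (1) of the survivor's conditional law, write $B_{(2)}=v(q)$ and, when $\pi>0$, $r=v(\pi q)$. Monotonicity of $a$ and (A.6) bound the gain by $\kappa(\xi)a(q)q^{-\xi}=\kappa(\xi)I(t)$.

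Affiliation gives $g(s,t)g(t,s')\le g(t,t)g(s,s')$ for $s,s'\ge t$. Integrating over $s$ and $s'$ yields $A(t)^2\le g(t,t)\Pr(X_{(2)}>t)$. Since $\partial_1U(t,t,Z)\le\frac d{dt}U(t,t,Z)$,

$$\mathbb E\,I(X_{(2)})\le2\int_{X_{(3)}}^1\Pr(X_{(2)}>t)\,\frac d{dt}U(t,t,Z)\,dt=2\,\mathbb E[B_{(2)}-B_{(3)}].$$

Average over $Z$ and the state. ∎
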